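\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the maximum principle for SPDEs\\ with boundary noise and boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
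\maketitle

\begin{abstract}
We give a short proof of Guatteri's maximum principle for semilinear parabolic stochastic evolution equations with noise and control on the boundary. The control enters the drift linearly, through a square integrable kernel, and its range need not be convex. One contraction estimate in a weighted $L^2$ space yields the state, its variation and the adjoint process. The drift, and the diffusion after smoothing by the semigroup, are Lipschitz and G\^ateaux differentiable. The costs have G\^ateaux derivatives of linear growth in the state. The original Lipschitz conditions on the derivatives are not needed.
\end{abstract}

\section{Introduction}
Necessary conditions of Pontryagin type for stochastic evolution equations go back to Bensoussan \cite{Ben} and to Hu and Peng \cite{HP1}. Guatteri \cite{G} obtained them for systems with noise and control on the boundary. The model case is the heat equation on $(0,1)$,
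\begin{equation}\label{heat}
\left\{\begin{array}{l}
\partial_t y=\partial_z^2y+b(y)+\sigma(y)\,\dot{\mathcal W}(t,z),\qquad y(0,\cdot)=x_0,\\[4pt]
\partial_zy(t,0)=u^1_t+\dot W^1_t,\qquad \partial_zy(t,1)=u^2_t+\dot W^2_t,
\end{array}\right.
\end{equation}
where the space-time white noise $\dot{\mathcal W}$ and the Brownian motions $W^1,W^2$ are independent. Its abstract form, in a Hilbert space $H$, is
\begin{equation}\label{state}
dX_t=\big(AX_t+F(t,X_t)+(\lambda-A)Du_t\big)\,dt+(\lambda-A)D_1\,d\tilde W_t+G(t,X_t)\,dW_t,\qquad X_0=x_0 .
\end{equation}
The main result of \cite{G} is its Theorem 4.4 (we refer throughout to the arXiv version). It says that the adjoint equation has a unique solution and that an optimal control maximizes the Hamiltonian over the control set, convex or not.

The proof in \cite{G} uses a spike variation of length $\e$. Higher moments of the first variation, of the increment of the state and of the remainder are estimated by the factorization method, and Lipschitz continuity of the derivatives makes the remainder $O(\e^{2\alpha})$ with $\alpha>\frac12$. The adjoint process is taken from the theory of backward equations. It\^o's formula and a localization in time finish the argument.

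The proof below uses none of these steps. We write \eqref{state} as $X=\Phi(X)+\cB u$ in a Hilbert space of processes on which $\Phi$ is a contraction. Let $\cK$ be the derivative of $\Phi$ at the optimal state. Switching rapidly between the optimal control $\bar u$ and any other control $u$ moves the state in the direction $(I-\cK)^{-1}\cB(u-\bar u)$. This follows from dominated convergence, with no rate. Transposing $(I-\cK)^{-1}$ solves the adjoint equation and gives the duality relation at the same time. No moment of order higher than two is used, and no continuity of the derivatives. The hypotheses are thus weaker than in \cite{G}, and the convex case, treated separately there, is a corollary.

One point of the statement needs care. The hypotheses of \cite{G} bound only $e^{rA}G_x$ for $r>0$, while the term $G_x^*Z$ of the adjoint equation is handled there as a bounded function of $Z$. In \eqref{heat} it is in general unbounded. We define it as a limit and require it to lie in $L^1(0,T;L^2(\Omega;H))$, so that the equation has a meaning. When $G_x$ is bounded, this is the usual term and the requirement holds automatically.

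The ingredients have known sources. Rapid switching is the diffuse perturbation of deterministic control theory, see Li and Yong \cite{LY} and, for boundary control, Casas \cite{Cas}. Estimating the cost through the residual of the state equation is a form of exact penalization \cite{Cl}. The view of the adjoint process as a Lagrange multiplier is found in Bismut \cite{Bis} and in Backhoff and Silva \cite{BS}. Formula \eqref{YZ} comes from Hu and Peng \cite{HP2}. Transposition by martingale representation is the duality principle of Yong \cite{Yo} for Volterra equations; see \cite{WZ} for singular kernels. Our weight is the resolvent kernel of Henry's singular Gronwall lemma \cite{He}. The work closest to Section 3 is that of Fuhrman, Hu and Tessitore \cite{FHT}, continued in \cite{HT}. They solve an adjoint equation with unbounded $G_x^*Z$ by duality and by approximation of the noise, with a power weight at the final time. They assume a Hilbert--Schmidt semigroup, and their maximum principle concerns convex control sets without boundary terms. Our contribution is to combine these ideas so that a single estimate suffices.

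Section 2 contains the hypotheses and the contraction estimate. Section 3 treats the adjoint equation and Section 4 the maximum principle. In Section 5 we return to \eqref{heat}.

\section{Preliminaries and statement of the problem}
\subsection{Notation}
The spaces $H,U,K,\Xi$ are real separable Hilbert spaces, and $L_2$ denotes Hilbert--Schmidt operators. On a complete probability space we are given a cylindrical Wiener process $W$ in $\Xi$ and an independent $Q$-Wiener process $\tilde W$ in $K$, where $Q\ge0$ is bounded and symmetric. We put $\bW=(W,\tilde W)$. Integrands with respect to $\bW$ are pairs $\bZ=(Z,\tilde Z)$ with values in $\mathbf L=L_2(\Xi,H)\times L_2(Q^{1/2}K,H)$.

Let $(\cF_t)_{t\in[0,T]}$ be the augmented filtration of $\bW$, and $\E_t=\E(\,\cdot\,|\cF_t)$. We write $L^2_\cP(V)$ for the predictable processes in $L^2(\Omega\times[0,T];V)$. Adapted measurable processes are replaced by predictable versions; nothing is lost at time $T$, since $\cF_{T-}=\cF_T$. The letter $C$ denotes constants that may change from line to line. Running and terminal terms are handled together by the measure
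\[\mu=dt+\delta_T\quad\text{on }[0,T].\]

From stochastic calculus we use It\^o's isometry, Doob's inequality and two more classical facts, see \cite{DPZ,HP2}.
\begin{itemize}
\item \emph{Martingale representation.} Each $\eta\in L^2(\Omega,\cF_s;H)$ equals $\E\eta+\int_0^s\bz_t\,d\bW_t$ for a unique $\bz\in L^2_\cP(\mathbf L)$ vanishing on $[s,T]$. The map $\eta\mapsto\bz$ is linear, of norm at most $1$.
\item \emph{Stochastic Fubini theorem.} If $s\mapsto\bz_s\in L^2_\cP(\mathbf L)$ is Bochner $\mu$-integrable, it has a jointly measurable version, and the integrals in $\mu(ds)$ and in $d\bW$ commute.
\end{itemize}

\subsection{The optimal control problem and the state equation}
Let $U_{ad}$ be any non-empty subset of $U$. The set $\cU$ of admissible controls consists of the $U_{ad}$-valued elements of $L^2_\cP(U)$. We fix $x_0\in H$ and minimize over $\cU$ the cost
\[J(u)=\cJ(X^u,u),\qquad\text{where}\quad \cJ(X,u)=\E\int_0^Tl(t,X_t,u_t)\,dt+\E\,h(X_T)\]
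and $X^u$ is the mild solution of \eqref{state}. On the equation we assume {\bf(A)}, with a constant $L>0$:
\begin{enumerate}
\item[{\bf(A.1)}] $A$ generates an analytic $C_0$-semigroup on $H$ with $|e^{tA}|\le Me^{\omega t}$, and $\lambda>\omega$.
\item[{\bf(A.2)}] $F:[0,T]\times H\to H$ is measurable, $G:[0,T]\times H\to L(\Xi,H)$ is strongly measurable, and for some $\gamma\in[0,\frac12)$ and all $r\in(0,T]$, $t\in[0,T]$, $x,y\in H$,
\begin{align*}
|F(t,0)|&\le L,& |F(t,x)-F(t,y)|&\le L|x-y|,\\
|e^{rA}G(t,0)|_{L_2}&\le Lr^{-\gamma},& |e^{rA}[G(t,x)-G(t,y)]|_{L_2}&\le Lr^{-\gamma}|x-y|.
\end{align*}
\item[{\bf(A.3)}] $F(t,\cdot):H\to H$ and $e^{rA}G(t,\cdot):H\to L_2(\Xi,H)$, $r>0$, are G\^ateaux differentiable.
\item[{\bf(A.4)}] $D$ is a bounded operator from $U$ to the domain of $(\lambda-A)^\alpha$, for some $\alpha\in(\frac12,1)$.
\item[{\bf(A.5)}] $D_1:K\to H$ is linear and $|(\lambda-A)e^{rA}D_1Q^{1/2}|_{L_2}\le Lr^{-\beta}$ on $(0,T]$, for some $\beta<\frac12$.
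\end{enumerate}
On the cost we assume {\bf(B)}:
\begin{enumerate}
\item[{\bf(B.1)}] $l:[0,T]\times H\times U\to\R$ is measurable, continuous in $u$ and G\^ateaux differentiable in $x$. For some $m\in L^1(0,T)$,
\[|l(t,0,u)|\le m(t)+L|u|^2,\qquad |l_x(t,x,u)|\le L(1+|x|+|u|).\]
\item[{\bf(B.2)}] $h:H\to\R$ is G\^ateaux differentiable and $|h_x(x)|\le L(1+|x|)$.
\end{enumerate}
The hypotheses of \cite[Theorem 4.4]{G} imply these. For (A) this is immediate. As for (B), in \cite{G} the functions $l$ and $h$ are Lipschitz in $x$, so their gradients are bounded. Also $l$ is uniformly continuous in $u\in U$, so $|l(t,0,u)-l(t,0,0)|\le C(1+|u|)$. The integrability of $l(\cdot,0,0)$ is implicit in \cite{G}, where it is equivalent to the finiteness of the cost.

The mild form of \eqref{state} is $X=\Phi(X)+\cB u$, where
\begin{align*}
\Phi(X)_t&=e^{tA}x_0+\int_0^te^{(t-s)A}F(s,X_s)\,ds+\int_0^te^{(t-s)A}G(s,X_s)\,dW_s+\int_0^t(\lambda-A)e^{(t-s)A}D_1\,d\tilde W_s,\\
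(\cB u)_t&=\int_0^tB_{t-s}u_s\,ds,\qquad B_r=(\lambda-A)e^{rA}D.
\end{align*}
Analytic semigroups satisfy $|(\lambda-A)^{1-\alpha}e^{rA}|\le Cr^{\alpha-1}$ on $(0,T]$, see \cite{He}. Hence $|B_r|\le Cr^{\alpha-1}$ and, since $\alpha>\frac12$,
\begin{equation}\label{Bbound}
\int_0^t|B_{t-s}|\,|u_s|\,ds\le C\Big(\int_0^T|u_s|^2ds\Big)^{1/2}.
\end{equation}
By (A.2), the Cauchy--Schwarz inequality and It\^o's isometry, there is a kernel $k(r)=cr^{a-1}$, with $a=1-2\gamma\in(0,1]$ and $c>0$, such that
\begin{equation}\label{volt}
\E|\Phi(X)_t-\Phi(X')_t|^2\le\int_0^tk(t-s)\,\E|X_s-X'_s|^2\,ds .
\end{equation}
We fit the norm to this kernel. Its convolution powers are $k^{*n}(r)=(c\Gamma(a))^nr^{na-1}/\Gamma(na)$. Thus the weight
\[\rho(t)=\sum_{n\ge1}4^nk^{*n}(T-t)\quad(t<T),\qquad\rho(T)=1,\]
is comparable to $(T-t)^{-2\gamma}$ on $[0,T)$. In particular it is $\mu$-integrable and bounded away from $0$. Integrating term by term,
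\begin{equation}\label{weight}
\int_{(s,T]}k(t-s)\rho(t)\,\mu(dt)=\tfrac14\rho(s),\qquad s<T.
\end{equation}
Let $\cX$ be the Hilbert space of predictable $H$-valued processes, identified $\PP\otimes\mu$-a.e., with
\[\|X\|^2=\int_{[0,T]}\E|X_t|^2\rho(t)\,\mu(dt)<\infty.\]
It contains the space $\cX_b$ of predictable processes with $\sup_t\E|X_t|^2<\infty$.

\begin{proposition}\label{fix}
Assume {\bf(A)}. For each $u\in\cU$ the equation $X=\Phi(X)+\cB u$ has a unique solution $X^u\in\cX$, and
\begin{equation}\label{residual}
\|X^u-X\|\le2\,\|\Phi(X)+\cB u-X\|\qquad\text{for every }X\in\cX.
\end{equation}
\end{proposition}
\begin{proof}
Both $\Phi(0)$ and $\cB u$ lie in $\cX_b$, by (A.2), (A.5) and \eqref{Bbound}. Integrating \eqref{volt} against $\rho\,d\mu$ and using \eqref{weight} gives $\|\Phi(X)-\Phi(X')\|\le\frac12\|X-X'\|$. Both claims follow from the contraction principle.
\end{proof}

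The mild solutions considered in \cite{G} belong to $\cX_b$, so they coincide with $X^u$ and the control problem is the same. By (B) and the mean value theorem, $\cJ$ is finite on $\cX\times\cU$ and
\begin{equation}\label{Jlip}
|\cJ(X,u)-\cJ(X',u)|\le C\big(1+\|X\|+\|X'\|+|u|_{L^2_\cP(U)}\big)\|X-X'\|.
\end{equation}

\section{Existence and regularity for the adjoint equation}
Fix $\bar u\in\cU$ and put $\bar X=X^{\bar u}$. The adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{array}{l}
-dY_t=\big(A^*Y_t+F_x(t,\bar X_t)^*Y_t+G_x(t,\bar X_t)^*Z_t-l_x(t,\bar X_t,\bar u_t)\big)\,dt-Z_t\,dW_t-\tilde Z_t\,d\tilde W_t,\\[4pt]
Y_T=-h_x(\bar X_T).
\end{array}\right.
\end{equation}
Write $F'_t=F_x(t,\bar X_t)$, and let $G'_t(r):H\to L_2(\Xi,H)$ be the derivative of $e^{rA}G(t,\cdot)$ at $\bar X_t$. As limits of difference quotients, these operators are strongly predictable and satisfy
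\begin{equation}\label{deriv}
|F'_t|\le L,\qquad|G'_t(r)|\le Lr^{-\gamma},\qquad e^{rA}G'_t(\e)=e^{\e A}G'_t(r).
\end{equation}
For $z\in L_2(\Xi,H)$ we set
\[G_x(t,\bar X_t)^*z=\lim_{\e\downarrow0}G'_t(\e)^*z\]
whenever the limit exists in $H$. A \emph{solution} of \eqref{adj} is a pair
\[(Y,\bZ)\in\cS:=L^2_\cP(\Omega;C([0,T];H))\times L^2_\cP(\mathbf L)\]
such that $G_x(t,\bar X_t)^*Z_t$ defines an element of $L^1(0,T;L^2(\Omega;H))$ and \eqref{adj} holds in the mild sense. If $G'_t(r)=e^{rA}G_x(t,\bar X_t)$ with uniformly bounded operators $G_x(t,\bar X_t):H\to L_2(\Xi,H)$, the limit is the ordinary adjoint and every pair in $\cS$ meets the integrability condition.

We collect the drift and the final datum in one process. Let $\cQ$ be the space of predictable $H$-valued $q$ with $|q|_\cQ=\int(\E|q_t|^2)^{1/2}\mu(dt)<\infty$, and put
\[[q,\xi]=\E\int_{[0,T]}\langle q_t,\xi_t\rangle\,\mu(dt).\]
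Let $g_t=l_x(t,\bar X_t,\bar u_t)$ for $t<T$ and $g_T=h_x(\bar X_T)$. By (B), $g$ is square integrable for $\PP\otimes\mu$, and so $g\in\cQ$. A pair in $\cS$ is then a solution precisely when, for some $q\in\cQ$,
\begin{gather}
Y_t+\int_t^Te^{(s-t)A^*}\bZ_s\,d\bW_s=V_t:=\int_{[t,T]}e^{(s-t)A^*}q_s\,\mu(ds)\quad\text{a.s., for all }t\in[0,T],\label{free}\\
q_t+g_t=1_{\{t<T\}}\big((F'_t)^*Y_t+G_x(t,\bar X_t)^*Z_t\big)\quad\PP\otimes\mu\text{-a.e.}\label{closure}
\end{gather}
The next lemma identifies the right side of \eqref{closure} with the transpose, applied to $q$, of the operator
\[(\cK\xi)_s=\int_0^se^{(s-t)A}F'_t\xi_t\,dt+\int_0^sG'_t(s-t)\xi_t\,dW_t.\]
By \eqref{deriv}, estimate \eqref{volt} holds for $\cK$ as it does for $\Phi$. Hence $\|\cK\|\le\frac12$ on $\cX$, and by iteration
\[\sup_t\E|(\cK^n\xi)_t|^2\le\sup_t\E|\xi_t|^2\int_0^Tk^{*n}(r)\,dr\le C\,4^{-n}\sup_t\E|\xi_t|^2.\]
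The Neumann series therefore shows that $I-\cK$ is invertible both on $\cX$ and on $\cX_b$.

\begin{lemma}\label{transpose}
Assume {\bf(A)} and let $q\in\cQ$. Exactly one pair $(Y,\bZ)\in\cS$ satisfies \eqref{free}. For this pair, $G_x(t,\bar X_t)^*Z_t$ exists a.e., is integrable on $\Omega\times[0,T]$, and
\begin{equation}\label{Kstar}
[q,\cK\xi]=\E\int_0^T\big\langle(F'_t)^*Y_t+G_x(t,\bar X_t)^*Z_t,\xi_t\big\rangle\,dt,\qquad\xi\in\cX_b.
\end{equation}
\end{lemma}
\begin{proof}
Represent $q_s=\E q_s+\int_0^s\bz_{s,t}\,d\bW_t$, with $\bz=(\zeta,\tilde\zeta)$, and define
\begin{equation}\label{YZ}
Y_t=\E_tV_t,\qquad\bZ_t=\int_{(t,T]}e^{(s-t)A^*}\bz_{s,t}\,\mu(ds).
\end{equation}
Since $\int|\bz_{s,\cdot}|_{L^2_\cP(\mathbf L)}\,\mu(ds)\le|q|_\cQ$, we have $\bZ\in L^2_\cP(\mathbf L)$. The stochastic Fubini theorem gives \eqref{free}:
\[V_t-Y_t=\int_{[t,T]}\int_t^se^{(s-t)A^*}\bz_{s,r}\,d\bW_r\,\mu(ds)=\int_t^Te^{(r-t)A^*}\bZ_r\,d\bW_r.\]
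The process $V$ belongs to $L^2(\Omega;C([0,T];H))$, and it is the limit there of its piecewise linear interpolations $V^n$. Each process $\E_tV^n_t$ is continuous, being a finite combination of continuous martingales with continuous coefficients. By Doob's inequality,
\[\E\sup_t|\E_t(V^n_t-V^j_t)|^2\le4\,\E\sup_t|V^n_t-V^j_t|^2,\]
so $(Y,\bZ)\in\cS$. For uniqueness, let $q=0$. Conditioning \eqref{free} on $\cF_t$ gives $Y=0$. The isometry then gives, for a.e.\ $(\omega,s)$, that $e^{(s-t)A^*}\bZ_s=0$ for all rational $t<s$. Letting $t\uparrow s$ we get $\bZ=0$.

Now let $\xi\in\cX_b$. By the isometry,
\[\E\langle q_s,(\cK\xi)_s\rangle=\E\int_0^s\big\langle(F'_t)^*e^{(s-t)A^*}q_s+G'_t(s-t)^*\zeta_{s,t},\,\xi_t\big\rangle\,dt.\]
Since $2\gamma<1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{abs}
\int_{[0,T]}\E\int_0^s(s-t)^{-\gamma}|\zeta_{s,t}|\,|\xi_t|\,dt\,\mu(ds)\le C|q|_\cQ\sup_t(\E|\xi_t|^2)^{1/2}.
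\end{equation}
We may thus integrate in $\mu(ds)$, exchange the integrals and condition on $\cF_t$, which yields
\[[q,\cK\xi]=\E\int_0^T\langle(F'_t)^*Y_t+N_t,\xi_t\rangle\,dt,\qquad N_t=\int_{(t,T]}G'_t(s-t)^*\zeta_{s,t}\,\mu(ds).\]
By \eqref{abs} with $|\xi|\equiv1$, the process $\int_{(t,T]}(s-t)^{-\gamma}|\zeta_{s,t}|\,\mu(ds)$ is integrable, and hence so is $N$. Wherever that process is finite, \eqref{deriv} and dominated convergence give
\[G'_t(\e)^*Z_t=\int_{(t,T]}G'_t(s-t)^*e^{\e A^*}\zeta_{s,t}\,\mu(ds)\longrightarrow N_t\qquad(\e\downarrow0).\]
So $N_t=G_x(t,\bar X_t)^*Z_t$ a.e.
\end{proof}

The Hamiltonian involves the operator $D^*(\lambda-A)^*$. It is understood as $((\lambda-A)^\alpha D)^*\Lambda$ on the domain of the closed operator $\Lambda=(\lambda-A^*)^{1-\alpha}$. In particular $D^*(\lambda-A)^*e^{rA^*}=B_r^*$.

\begin{proposition}\label{adjoint}
Assume {\bf(A)} and {\bf(B)}. Equation \eqref{adj} has a unique solution $(Y,\bZ)$. For every $t<T$, $Y_t$ belongs a.s.\ to the domain of $\Lambda$. For every $w\in L^2_\cP(U)$,
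\begin{equation}\label{duality}
\E\int_0^T\langle D^*(\lambda-A)^*Y_t,w_t\rangle\,dt=-[g,(I-\cK)^{-1}\cB w],
\end{equation}
and the integral converges absolutely.
\end{proposition}
\begin{proof}
By Lemma \ref{transpose}, each $q\in\cQ$ determines one pair through \eqref{free}, and this pair satisfies \eqref{closure} if and only if $[q+g,\xi]=[q,\cK\xi]$ for all $\xi\in\cX_b$. As $I-\cK$ is invertible on $\cX_b$, this condition reads
\begin{equation}\label{mult}
[q,\eta]=-[g,(I-\cK)^{-1}\eta],\qquad\eta\in\cX_b.
\end{equation}
At most one $q$ satisfies \eqref{mult}. The right side is a bounded linear functional of $\eta\in\cX$, so by the Riesz theorem \eqref{mult} holds with $q=\rho\hat q$ for some $\hat q\in\cX$. This $q$ lies in $\cQ$ because $\rho$ is integrable. Existence and uniqueness follow.

For $t<T$, since $2\alpha-2>-1$,
\[\E\int_{(t,T]}|\Lambda e^{(s-t)A^*}q_s|\,\mu(ds)\le C\|\hat q\|\Big(\int_{(t,T]}(s-t)^{2\alpha-2}\rho(s)\,\mu(ds)\Big)^{1/2}<\infty.\]
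Being closed, $\Lambda$ therefore commutes with the integral and the conditional expectation in $Y_t=\E_tV_t$. Thus $Y_t$ lies a.s.\ in its domain, and
\[D^*(\lambda-A)^*Y_t=\E_t\int_{(t,T]}B_{s-t}^*q_s\,\mu(ds).\]
By Fubini's theorem the left side of \eqref{duality} equals $[q,\cB w]$, with absolute convergence by \eqref{Bbound}. It remains to take $\eta=\cB w$ in \eqref{mult}.
\end{proof}

\section{The Maximum Principle}
\subsection{Variation of the trajectory}
For $\theta\in(0,1)$, let $\chi_n$ be the indicator of the set of times $t$ at which the fractional part of $nt$ is less than $\theta$. For every Bochner integrable function $f$ we have Fej\'er's lemma,
\begin{equation}\label{fejer}
\lim_{n\to\infty}\int_0^T(\chi_n(s)-\theta)f(s)\,ds=0.
\end{equation}
Indeed, the integral of $\chi_n-\theta$ over any interval has modulus at most $1/n$. This proves \eqref{fejer} for step functions, and they are dense in $L^1$.

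\begin{proposition}\label{variation}
Assume {\bf(A)} and {\bf(B)}, and let $(\bar X,\bar u)$ be optimal. Then, for every $u\in\cU$,
\begin{equation}\label{first}
[g,(I-\cK)^{-1}\cB(u-\bar u)]+\cJ(\bar X,u)-\cJ(\bar X,\bar u)\ge0.
\end{equation}
\end{proposition}
\begin{proof}
Put $w=u-\bar u$ and $\xi=(I-\cK)^{-1}\cB w$, and for $\theta\in(0,1)$ let
\[X^\theta=\bar X+\theta\xi,\qquad R^\theta=\Phi(X^\theta)-\Phi(\bar X)-\theta\cK\xi.\]
We first check that $\|R^\theta\|=o(\theta)$. By the isometry, $\|R^\theta/\theta\|^2$ is at most a constant times the integral of
\[\Big|\frac{F(s,X^\theta_s)-F(s,\bar X_s)}\theta-F'_s\xi_s\Big|^2+\Big|\frac{e^{(t-s)A}[G(s,X^\theta_s)-G(s,\bar X_s)]}\theta-G'_s(t-s)\xi_s\Big|_{L_2}^2\]
over $\{s<t\}$, with respect to $d\PP\,ds\,\rho(t)\mu(dt)$. This function tends to $0$ pointwise by (A.3). It is bounded by $Ck(t-s)|\xi_s|^2$, which is integrable by \eqref{weight}, so dominated convergence applies.

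Now fix $\theta$ and let $u^n=\bar u+\chi_nw$. At each time this control equals $u$ or $\bar u$, so it is admissible. From $\bar X=\Phi(\bar X)+\cB\bar u$ and $\xi=\cK\xi+\cB w$ we get
\[\Phi(X^\theta)+\cB u^n-X^\theta=R^\theta+\cB\big((\chi_n-\theta)w\big).\]
Optimality, \eqref{Jlip} and \eqref{residual} therefore give
\[\cJ(\bar X,\bar u)\le\cJ(X^{u^n},u^n)\le\cJ(X^\theta,u^n)+C\|R^\theta\|+C\big\|\cB\big((\chi_n-\theta)w\big)\big\|.\]
Here $C$ depends neither on $n$ nor on $\theta$, because $|u^n|\le|u|+|\bar u|$ and \eqref{residual} with $X=0$ bounds $\|X^{u^n}\|$.

Let $n\to\infty$. By \eqref{fejer}, $\cB((\chi_n-\theta)w)_t\to0$ a.s.\ for every $t$. By \eqref{Bbound} the convergence is dominated, so it holds in $\cX$. Next,
\[\cJ(X^\theta,u^n)=\cJ(X^\theta,\bar u)+\int_0^T\chi_n(t)\,\E\big(l(t,X^\theta_t,u_t)-l(t,X^\theta_t,\bar u_t)\big)\,dt,\]
and \eqref{fejer} applies again. After division by $\theta$ we obtain
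\[0\le\frac{\cJ(X^\theta,\bar u)-\cJ(\bar X,\bar u)}\theta+\cJ(X^\theta,u)-\cJ(X^\theta,\bar u)+C\frac{\|R^\theta\|}\theta.\]
As $\theta\downarrow0$, the first quotient tends to $[g,\xi]$, by (B) and dominated convergence. Together with \eqref{Jlip} this gives \eqref{first}.
\end{proof}

\subsection{Main result}
For $p$ in the domain of $\Lambda$, the Hamiltonian is
\[\mathcal H(t,x,v,p)=\langle D^*(\lambda-A)^*p,v\rangle_U-l(t,x,v).\]

\begin{theorem}\label{main}
Under {\bf(A)} and {\bf(B)}, let $(\bar X,\bar u)$ be an optimal pair. Then \eqref{adj} has a unique solution $(Y,\bZ)\in L^2_\cP(\Omega;C([0,T];H))\times L^2_\cP(\mathbf L)$ in the sense of Section 3. For a.e.\ $t\in[0,T]$, $\PP$-a.s.,
\begin{equation}\label{max}
\mathcal H(t,\bar X_t,\bar u_t,Y_t)\ge\mathcal H(t,\bar X_t,v,Y_t)\qquad\text{for all }v\in U_{ad}.
\end{equation}
\end{theorem}
\begin{proof}
The first claim is in Proposition \ref{adjoint}. Inserting \eqref{duality} in \eqref{first} gives
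\[\E\int_0^T\big(\mathcal H(t,\bar X_t,u_t,Y_t)-\mathcal H(t,\bar X_t,\bar u_t,Y_t)\big)\,dt\le0,\qquad u\in\cU.\]
Given $v\in U_{ad}$, let $u$ equal $v$ on the predictable set where $\mathcal H(t,\bar X_t,v,Y_t)>\mathcal H(t,\bar X_t,\bar u_t,Y_t)$, and $\bar u$ elsewhere. The inequality shows that this set is $\PP\otimes dt$-null. Now let $v$ run through a countable dense subset of $U_{ad}$, and use the continuity of $\mathcal H$ in $v$.
\end{proof}

\subsection{The case of a convex control set}
\begin{corollary}
In the setting of Theorem \ref{main}, suppose that $U_{ad}$ is convex and that $l$ is G\^ateaux differentiable in the control. Then, for a.e.\ $t$, $\PP$-a.s.,
\[\langle\mathcal H_v(t,\bar X_t,\bar u_t,Y_t),v-\bar u_t\rangle\le0\qquad\text{for all }v\in U_{ad}.\]
\end{corollary}
\begin{proof}
Apply \eqref{max} to $\bar u_t+\theta(v-\bar u_t)$ and differentiate at $\theta=0$.
\end{proof}

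This is the conclusion of \cite[Theorem 4.6]{G}. The hypotheses of that theorem imply (A) and (B), once one adds the bound on $e^{rA}G(t,0)$ and the integrability of $l(\cdot,0,0)$, which serve to define the state and the cost.

\section{Application}
Consider \eqref{heat} with $x_0\in L^2(0,1)$ and any non-empty $U_{ad}\subset\R^2$. Let $b,\sigma\in C^1(\R)$ have bounded derivatives, and let $\sigma$ be bounded. Let
\[l(x,u)=\int_0^1l_0(x(z),u)\,dz,\qquad h(x)=\int_0^1h_0(x(z))\,dz,\]
where $l_0$ and $h_0$ are Lipschitz, and $C^1$ in the state variable. Take $H=\Xi=L^2(0,1)$, $U=K=\R^2$, $Q=I$ and $\lambda>0$, and let $A$ be the Neumann Laplacian. Then (A.1) and (B) hold.

Let $Du=D_1u$ be the solution $d$ of $d''=\lambda d$ with $d'(0)=u^1$ and $d'(1)=u^2$. Its coefficients in the cosine basis $(e_j)$ are $O(j^{-2})$. So (A.4) holds for $\frac12<\alpha<\frac34$, and (A.5) holds with $\beta=1-\alpha$.

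Put $F(x)=b\circ x$ and $G(x)=M_{\sigma\circ x}$, where $M_\varphi$ is multiplication by $\varphi$. The maps $x\mapsto b\circ x$ and $x\mapsto\sigma\circ x$ are Lipschitz and G\^ateaux differentiable on $H$, and
\[|e^{rA}M_\varphi|_{L_2}^2=\sum_{j\ge0}e^{-2\pi^2j^2r}|\varphi e_j|_H^2\le Cr^{-1/2}|\varphi|_H^2,\qquad 0<r\le T.\]
Hence (A.2) and (A.3) hold with $\gamma=\frac14$.

Integration by parts gives $D^*(\lambda-A)^*p=(-p(0),p(1))$ on the domain of $A$. The formula extends to the domain of $\Lambda$, which embeds in $C([0,1])$ because $1-\alpha>\frac14$. By Theorem \ref{main}, for a.e.\ $t$ and a.s., an optimal control $\bar u_t$ maximizes
\[v\longmapsto Y_t(1)\,v^2-Y_t(0)\,v^1-l(\bar X_t,v),\qquad v=(v^1,v^2)\in U_{ad}.\]

The weaker form of (A.3) is useful here. Suppose $b'(c_1)\ne b'(c_2)$, and take $x\equiv c_1$ and $y=c_1+(c_2-c_1)1_{(0,\e)}$. Then $|x-y|_H\to0$ as $\e\to0$, while $|F_x(x)-F_x(y)|_{L(H)}=|b'(c_1)-b'(c_2)|$. Thus $F_x$ is Lipschitz in operator norm only when $b$ is affine.

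\end{document}
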